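# Online Facility Location with Multiple Advice: Optimal Ratios for Every Advice Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with multiple advice, an algorithm competes with the best solution contained in a set $\mathcal S$ of suggested facilities. Almanza et al. gave a randomized $O(\log|\mathcal S|)$-competitive algorithm for uniform opening costs. We determine the optimal competitive ratio, up to an absolute constant, for every advice set, every choice of opening costs and every number of clients. It is the depth of a well-separated binary tree inside $\mathcal S$. A deterministic polynomial-time algorithm attains it, and no randomized algorithm does better. We also find the leading constant in the worst case: the ratio is $(\frac12+o(1))\log_2|\mathcal S|$ for randomized algorithms with arbitrary costs, and $\log_2|\mathcal S|\pm O(1)$ for deterministic algorithms with uniform costs.

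## 1 Introduction

Facility location is one of the basic models of online clustering. Clients appear one at a time, and each must be connected at once to a facility. The algorithm pays for the facilities it opens and for the lengths of the connections. With $n$ clients the best competitive ratio is $\Theta(\log n/\log\log n)$ [Meyerson, 2001, Fotakis, 2008].

Almanza et al. [2021] asked what can be gained when several predictors propose sets of facilities $\mathcal S_1,\dots,\mathcal S_k$. Let $\mathcal S$ be their union, let $m=|\mathcal S|$, and let $\mathrm{OPT}(\mathcal S)$ be the cost of the best solution inside $\mathcal S$. Their main theorem gives, for uniform opening costs, a randomized algorithm of expected cost at most $(544\log m+1)\,\mathrm{OPT}(\mathcal S)$. They also prove a lower bound of $\Omega(\log m/\log\log m)$ for a particular family of advice sets.

The cardinality of the advice, however, says little about how hard it is to use. We introduce a parameter $b_n(\mathcal S)$, the *branching number*, and give a deterministic algorithm that, for arbitrary opening costs, pays

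$$O\big(b_n(\mathcal S)\cdot \mathrm{OPT}(\mathcal S)\big).$$

We then show that, **for every $\mathcal S$ and every $n$**, all randomized algorithms have ratio $\Omega(b_n(\mathcal S))$. The branching number is computable in polynomial time. It is at most $1+\log m$, and it is also $O(\log n/\log\log n)$. It can be far below both bounds. For instance, on the line with unit costs and unboundedly many clients, we obtain the following.

| Advice set with $m$ points | Optimal ratio |
|---|---|
| $\{4^{-1},\dots,4^{-m}\}$ | $\Theta(1)$ |
| evenly spaced in $[0,1]$ | $\Theta(\log m/\log\log m)$ |
| a sparse Cantor set | $\Theta(\log m)$ |

Since $\mathcal S$ may be the set of all sites, this also characterizes the classical problem without advice on every finite metric space.

The last row shows that a bound in terms of $m$ alone must be logarithmic. Our second result identifies its constant. The worst-case ratio is

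$$\tfrac12\log m+O(\sqrt{\log m})\quad\text{(randomized)},\qquad \log m+O(1)\quad\text{(deterministic, uniform costs)},$$

with lower bounds $\frac12\log m-1$ and $\log m-2$. The constants in the lower-order terms are large, and we have not optimized them.

**Related Work.** We describe the closest results and the ideas that we borrow.

*Online setting.* Opening facilities by biased coin flips is due to Meyerson [2001]. Letting unsatisfied clients accumulate a potential that pays for an opening is due to Fotakis [2008]. Our lower bounds run Fotakis's binary-tree adversary on a tree found inside $\mathcal S$. What is new is that such trees are the only obstruction.

*Multiple advice.* From Almanza et al. [2021] we take the replacement of a client by its nearest suggested site, and the idea of steering openings toward the richer part of the advice. Anand et al. [2022] give an $O(\log k)$-competitive fractional algorithm when each client comes with $k$ suggestions. Lattanzi et al. [2026] give online rounding procedures that carry such results over to integral solutions. That model allows the suggestions to change over time. Against our benchmark, where every site is a suggestion, its guarantee is again logarithmic in $m$. It does not adapt to the geometry of $\mathcal S$ or identify the leading constant.

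*Tools.* The branching number is a metric analogue of the mistake-tree dimension of Littlestone [1988]. Our greedy choice of hubs is in the style of Mettu and Plaxton [2003]. The randomized algorithm combines the partitions of Calinescu, Karloff and Rabani, as analyzed by Mendel and Naor [2007], with the randomized halving idea from prediction with experts (see Cesa-Bianchi et al. [1997]).

## 2 Preliminaries

Let $(X,d)$ be a metric space, and let $\mathcal S\subseteq X$ be a set of $m$ *sites* with opening costs $f(v)>0$, all known in advance. A sequence $\mathcal P$ of $n$ clients from $X$ arrives online. Unless stated otherwise, only sites may be opened. Competitive ratios have no additive term, and the adversary is oblivious. Logarithms are to base 2, $B(x,s)=\{v\in\mathcal S:d(x,v)\le s\}$, and $d(x,\emptyset)=\infty$.

Fix an optimal solution $\mathcal F^*\subseteq\mathcal S$, and let $c_p^*$ be the facility that serves $p$ in it. Write

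$$A^*=\sum_{c\in\mathcal F^*}f(c),\qquad C^*=\sum_{p\in\mathcal P}d(p,c^*_p),\qquad \mathrm{OPT}(\mathcal S)=A^*+C^*.$$

The *proxy* $q_p$ of a client is a site nearest to it. Thus

$$d(p,q_p)\le d(p,c_p^*),\qquad d(q_p,c_p^*)\le 2d(p,c_p^*).\tag{1}$$

The *class* $\varphi(v)$ of a site is the largest number $2^jf_{\min}\le f(v)$ with $j$ an integer, where $f_{\min}$ is the least opening cost. So $\varphi(v)\le f(v)<2\varphi(v)$, and $\varphi(v)=f(v)$ for uniform costs.

**Definition 2.1.** Let $K\ge4$. A *$K$-tree* of depth $0$ is a single site, which is its *anchor* and its only leaf. Its *gap* is $0$. A $K$-tree of depth $h+1$ is an ordered pair $(T_0,T_1)$ of $K$-trees of depth $h$, its *halves*, whose anchors $x_0,x_1$ satisfy

$$d(x_0,x_1)>K\max\{\mathrm{gap}(T_0),\mathrm{gap}(T_1)\}.$$

Its anchor is $x_0$, its gap is $d(x_0,x_1)$, and its leaves are those of its halves.

**Definition 2.2.** Let $n\in\{1,2,\dots,\infty\}$. A $K$-tree with anchor $x$ and gap $g$ is *$n$-admissible* if:

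1. all its leaves have the same class $\varphi$;
2. the gap of every subtree of positive depth lies in $[2\varphi/n,\varphi]$;
3. $B(x,2g)$ contains no site of class less than $\varphi$.

The *branching number* $b_n(\mathcal S)$ is the largest integer $b\ge1$ for which there is an $n$-admissible $4b$-tree of depth $b-1$.

## 3 The Online Algorithm and Its Analysis

Our main result is the following.

**Theorem 3.1.** *There is a deterministic polynomial-time online algorithm that, for arbitrary opening costs and without knowing $n$, has cost $O(b_n(\mathcal S)\cdot\mathrm{OPT}(\mathcal S))$. The hidden constant is absolute.*

The algorithm can be protected against bad advice while remaining deterministic.

**Corollary 3.1.1.** *Suppose that every point of $X$ can be opened at the same cost, and let $\mathrm{OPT}$ be the unrestricted optimum. There is a deterministic online algorithm of cost*

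$$O\Big(\min\Big\{b_n(\mathcal S)\cdot\mathrm{OPT}(\mathcal S),\ \frac{\log n}{\log\log n}\cdot\mathrm{OPT}\Big\}\Big).$$

In terms of the size of the advice we have the following bounds.

**Theorem 3.2.** *Let $m\ge2$. There are polynomial-time online algorithms with these guarantees.*

*(i) For uniform costs, a deterministic algorithm has cost at most $(\log m+O(1))\,\mathrm{OPT}(\mathcal S)$.*

*(ii) For arbitrary costs, a randomized algorithm has expected cost at most $(\frac12\log m+O(\sqrt{\log m}))\,\mathrm{OPT}(\mathcal S)$.*

Theorems 3.1 and 3.2(i) come from one algorithm, ESCROW. The randomized algorithm is given in Section E.

ESCROW has three parameters: a separation $K\ge4$, a horizon $N\in\{1,2,\dots,\infty\}$, and $\varepsilon\in(0,1]$. Put $\beta=13K^2$. Before the first client arrives, it arranges each nonempty class $\varphi$ into levels of *hubs* $Z^\varphi_0\supseteq Z^\varphi_1\supseteq\cdots$. A hub of level $h$ certifies that a $K$-tree of depth $h$ sits around it. We drop the superscript when the class is clear.

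---

**Algorithm 1** HUBS$(\varphi)$

1. Let $Z_0$ be an inclusion-maximal set of sites of class $\varphi$ with pairwise distances at least $2\varphi/N$.
2. For $h=0,1,\dots$, as long as $|Z_h|\ge2$:
   - for $z\in Z_h$, let $\nu_h(z)=d(z,Z_h\setminus\{z\})$;
   - scan $Z_h$ in nondecreasing order of $\nu_h$, and put $z$ into $Z_{h+1}$ unless a point already in $Z_{h+1}$ is at distance at most $K\nu_h(z)$ from $z$.

---

A client looks at a ball much smaller than its current price of service. It finds the first level with at most one hub in that ball, and deposits money toward a hub of that level.

For this purpose there is an *account* $(y,\varphi,h)$ for each site $y$, class $\varphi$ and level $h$. A client makes at most one deposit, but it may be *attached* to several accounts. The *balance* of an account is the sum of the deposits of the attached clients that have not been marked *spent*. The set $\mathcal F$ of open facilities is initially empty.

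---

**Algorithm 2** ESCROW$(K,N,\varepsilon)$, on a client $p$ with proxy $q$

1. Let $v$ minimize $d(q,v)+\varepsilon\varphi(v)$ over $\mathcal S$. Set $r=\min\{d(q,\mathcal F),\,d(q,v)+\varepsilon\varphi(v)\}$ and $s=r/\beta$.
2. Let $\varphi$ be the least class in $B(q,5s)$. Call $p$ *active* if $s>0$ and $s\ge2\varphi/N$. If $p$ is not active, go to line 6.
3. Let $h$ be the least level with $|B(q,s)\cap Z_h^\varphi|\le1$. The *type* of $p$ is $(\varphi,h)$.
4. Attach $p$ to all accounts $(y,\varphi,h)$ with $y\in B(q,s/8)$. Let $\mu$ be their largest current balance. The deposit of $p$ is $w=\min\{r,\varepsilon\varphi-\mu\}$.
5. If some of these accounts now has balance $\varepsilon\varphi$, choose one such account $(y,\varphi,h)$ and *fire* it: open a point of $Z^\varphi_h$ nearest to $y$, and mark as spent all unspent clients attached to this account.
6. If $d(q,\mathcal F)>r$, open $v$.
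7. Assign $p$ to an open facility nearest to $q$.

---

Line 3 is well defined because the last level is a singleton. A client that causes a firing is itself spent. Hence every account of class $\varphi$ has balance less than $\varepsilon\varphi$ between arrivals, and at most $\varepsilon\varphi$ at all times.

**Notation 3.1.** We write $r_p,s_p,w_p$ for the values computed for $p$, with $w_p=0$ if $p$ is not active. Let $R=\sum_pr_p$ and $W=\sum_pw_p$. Let $H$ be the largest depth of an $N$-admissible $K$-tree.

### 3.1 Algorithm Analysis

We state the steps here and prove them in the Supplementary Material. The first two lemmas connect hubs with trees.

**Lemma 3.3.** *(i) For distinct $z,z'\in Z_h$, there is a $K$-tree of depth $h+1$ with anchor $z$, gap $d(z,z')$ and leaves in $Z_0$.*

*(ii) If $B(x,s)$ contains two points of $Z_h$, then $d(x,Z_{h+1})\le(2K+1)s$.*

**Lemma 3.4.** *An active client $p$ of type $(\varphi,h)$ satisfies (a) $r_p\le2\varepsilon\varphi$, (b) $d(q_p,Z_h^\varphi)\le(2K+1)s_p$, and (c) $h\le H$.*

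Call $p$ *near* if $d(q_p,c_p^*)\le s_p/8$, and *far* otherwise. By (1), every far client satisfies

$$w_p\le r_p\le16\beta\, d(p,c_p^*).\tag{2}$$

The central step is that the near clients of an optimal facility pay for each type at most once, however the other clients interfere.

**Lemma 3.5.** *Fix $c\in\mathcal F^*$ and a type $(\varphi,h)$. The near active clients of this type with $c_p^*=c$ deposit at most $\varepsilon\varphi$ in total.*

The remaining steps convert this into a bound on the cost.

**Lemma 3.6.** *(i) $W\le2\varepsilon(H+1)A^*+16\beta C^*$. For uniform costs, $W\le\varepsilon(H+1)A^*+16\beta C^*$.*

*(ii) If $n\le N$, then $R\le3W+2\beta A^*+16\beta C^*$. If $N=\infty$, then $R\le 3W$.*

**Lemma 3.7.** *(i) If $\varepsilon=1$ and $n\le N$, the cost of ESCROW is at most*

$$\big(22(H+1)+6\beta\big)A^*+225\beta\, C^*.$$

*(ii) If the costs are uniform and $N=\infty$, it is at most*

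$$(1+3\varepsilon)(H+1)A^*+(65\beta/\varepsilon)\,C^*.$$

Theorem 3.1 follows by choosing $K$ to balance $H$ against $\beta$, and restarting whenever the branching number doubles.

## 4 Lower Bounds

The first bound matches Theorem 3.1 on every advice set.

**Theorem 4.1.** *Fix any $\mathcal S$, any opening costs and any $n$. Every randomized online algorithm, even one that knows $n$, has ratio at least $b_n(\mathcal S)/11$ against $\mathrm{OPT}(\mathcal S)$ on some sequence of at most $n$ clients.*

In particular, randomization gains at most an absolute constant factor on any advice set. The second bound matches the leading terms of Theorem 3.2.

**Theorem 4.2.** *For every $m\ge2$ there are $m$ sites on the real line, with unit opening costs, for which every deterministic algorithm has ratio at least $\log m-2$ and every randomized algorithm has ratio at least $\frac12\log m-1$. This holds even if the algorithm may open any point of the line at unit cost.*

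## 5 Conclusion

One efficiently computable parameter determines, up to a constant factor, how well a set of suggested facilities can be used online. With uniform costs, randomization asymptotically halves the worst-case ratio. We leave open whether the term $O(\sqrt{\log m})$ can be made constant, and whether the deterministic leading constant $1$ extends to arbitrary costs. We have not evaluated the algorithms experimentally.

## References

- M. Almanza, F. Chierichetti, S. Lattanzi, A. Panconesi, G. Re. Online facility location with multiple advice. *NeurIPS*, 2021.
- K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. *ICML*, 2022.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *J. ACM*, 1997.
- D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.
- S. Lattanzi, D. Panigrahi, O. Svensson. Online rounding and learning augmented algorithms for facility location. *ICLR*, 2026.
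- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- M. Mahdian, H. Nazerzadeh, A. Saberi. Online optimization with uncertain information. *ACM Trans. Algorithms*, 2012.
- M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- A. Meyerson. Online facility location. *FOCS*, 2001.

# Supplementary Material

## A Properties of $K$-Trees

**Lemma A.1.** *A $K$-tree of depth $h$ and gap $g$ has $2^h$ distinct leaves, all within distance $4g/3$ of its anchor. In particular, $h\le\log m$.*

*Proof.* Depth $0$ is trivial. Otherwise, by induction, the leaves of each half are within $4g/(3K)\le g/3$ of the anchor of that half. The two anchors are at distance $g>0$, and both claims follow. $\square$

Hence $b_n\le1+\log m$. If $b=b_n\ge3$, comparing the largest and smallest positive gaps gives $(4b)^{b-2}<\min\{n,\Delta\}$, where $\Delta$ is the aspect ratio of $\mathcal S$. So $b_n$ is both $O(\log n/\log\log n)$ and $O(\log\Delta/\log\log\Delta)$.

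We can now justify the table in the introduction.

- Among four points of $\{4^{-1},\dots,4^{-m}\}$, the largest, $u$, is at distance at least $3u/4$ from the others, and all distances are below $u$. So there is no $4$-tree of depth $2$, and $b_\infty\le2$.
- The set $\{0,1/m,\dots,(m-1)/m\}$ has $\Delta<m$. It contains the $4b$-tree with leaves $\sum_{i=0}^{b-2}e_i(8b)^i/m$, $e_i\in\{0,1\}$, whenever $(8b)^{b-1}\le m$.
- The Cantor set is the one in the proof of Theorem 4.2.

**Lemma A.2.** *Let $j\ge1$. If there is an $n$-admissible $K$-tree of depth at least $2j-1$, then there is an $n$-admissible $K^2$-tree of depth $j$.*

*Proof.* Passing to the first half preserves the anchor and admissibility, so assume that the given tree $T$ has depth exactly $2j-1$. We construct a $K^2$-tree of depth $j$ with the same anchor and gap, all of whose leaves and gaps occur in $T$. Such a tree is admissible.

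For $j=1$, take $T$. Otherwise let $T=(T_0,T_1)$, and let $T_i'$ be the first half of $T_i$. It has depth $2j-3$, the same anchor as $T_i$, and gap less than $\mathrm{gap}(T)/K^2$. Apply the construction to $T'_0$ and $T_1'$ and pair the results. $\square$

**Lemma A.3.** *The function $n\mapsto b_n$ is nondecreasing and eventually equals $b_\infty$. Its values and breakpoints are computable in polynomial time.*

*Proof.* Admissibility depends on $n$ only through conditions $n\ge2\varphi/d(x,x')$. This gives the first claim and polynomially many candidate breakpoints.

Fix $n,K,\varphi$. For $x$ of class $\varphi$, let $\gamma_h(x)$ be the least gap of a $K$-tree of depth $h$ anchored at $x$ that satisfies conditions 1 and 2 of Definition 2.2, or $\infty$ if there is none. Then $\gamma_0=0$. Moreover, $\gamma_{h+1}(x)$ is the least $d(x,x')\in[2\varphi/n,\varphi]$ over sites $x'$ of class $\varphi$ with $d(x,x')>K\max\{\gamma_h(x),\gamma_h(x')\}$. Condition 3 is easiest to meet with the least gap, so it suffices to test it with $g=\gamma_h(x)$. Do this for $K=4b$ and $h=b-1$, for each $b\le1+\log m$. $\square$

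## B Properties of Algorithm ESCROW

PROOF OF LEMMA 3.3. (i) The case $h=0$ is immediate. Let $h\ge1$. By induction, applied to $z$ and its nearest neighbor in $Z_{h-1}$, the point $z$ anchors a $K$-tree of depth $h$ and gap $\nu_{h-1}(z)$ with leaves in $Z_0$. The same holds for $z'$. Whichever of $z,z'$ was scanned later has the larger value of $\nu_{h-1}$, and it was not rejected. So

$$d(z,z')>K\max\{\nu_{h-1}(z),\nu_{h-1}(z')\},$$

and the two trees can be paired.

(ii) Let $z$ be one of the two points. Then $\nu_h(z)\le2s$, and the scan guarantees $d(z,Z_{h+1})\le K\nu_h(z)\le2Ks$. $\square$

By (i) and Lemma A.1, HUBS stops after at most $\log m$ rounds. The first point of each scan is kept, so the last level is a singleton.

PROOF OF LEMMA 3.4. We omit the subscript $p$.

(a) A site of class $\varphi$ lies within $5s$ of $q$. Thus $r\le5s+\varepsilon\varphi\le r/2+\varepsilon\varphi$.

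(b) If $h=0$, the maximality of $Z_0$ gives $d(q,Z_0)\le5s+2\varphi/N\le6s\le(2K+1)s$. If $h\ge1$, then $B(q,s)$ contains two points $z,z'$ of $Z_{h-1}$, and Lemma 3.3(ii) applies.

(c) We may assume $h\ge1$. Lemma 3.3(i), applied to $z,z'$, gives a $K$-tree of depth $h$ with anchor $z$, leaves in $Z_0$, and gap $g\le2s$. All its positive gaps are distances between distinct points of $Z_0$, so they are at least $2\varphi/N$. By (a), they are at most $2s\le4\varphi/\beta\le\varphi$. Finally, $B(z,2g)\subseteq B(q,5s)$, which contains no class below $\varphi$. So the tree is $N$-admissible. $\square$

## C Proofs of the Cost Bounds

PROOF OF LEMMA 3.5. Let $G$ be the set of clients in the statement. All of them are attached to the account $(c,\varphi,h)$.

We claim that no client of $G$ arrives after a client of $G$ has been spent. This proves the lemma: when the last client of $G$ makes its deposit, all of $G$ is unspent, so its total deposit is at most the balance of $(c,\varphi,h)$, which is at most $\varepsilon\varphi$.

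Suppose that $u\in G$ is spent by the firing of $(y,\varphi,h)$, which opens $z\in Z_h$, and that $t\in G$ arrives afterwards. Put $L=2K+2$. Since $K\ge4$, we have $\beta-1\ge2L^2$.

Both $c$ and $y$ lie in $B(q_u,s_u/8)$, so $d(c,y)\le s_u/4$. Since $z$ is nearest to $y$ in $Z_h$, Lemma 3.4(b) gives $d(y,z)\le s_u/8+(2K+1)s_u$. Hence $d(c,z)\le Ls_u$. The facility $z$ is open when $t$ arrives, so

$$\beta s_t=r_t\le d(q_t,z)\le s_t/8+Ls_u,$$

and therefore $s_t\le Ls_u/(\beta-1)$.

Let $z'$ be a point of $Z_h$ nearest to $q_t$. By Lemma 3.4(b),

$$d(c,z')\le s_t/8+(2K+1)s_t\le Ls_t\le s_u/2.$$

It follows that $d(y,z)\le d(y,z')\le3s_u/4$, so both $z$ and $z'$ belong to $B(q_u,s_u)$. By line 3 for the client $u$, this ball contains at most one point of $Z_h$. Thus $z=z'$, and

$$\beta s_t\le d(q_t,z)=d(q_t,z')\le(2K+1)s_t.$$

This is impossible because $s_t>0$. $\square$

PROOF OF LEMMA 3.6. For a near client $p$ we have $c_p^*\in B(q_p,5s_p)$. So the class chosen in line 2 is at most $\varphi(c_p^*)\le f(c_p^*)$.

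(i) By Lemmas 3.4(c) and 3.5, the near clients of $c\in\mathcal F^*$ deposit at most

$$(H+1)\sum_{\varphi\le\varphi(c)}\varepsilon\varphi\le2\varepsilon(H+1)f(c).$$

With uniform costs the sum has the single term $\varepsilon f(c)$. Far clients are covered by (2).

(ii) An active client that causes no firing has $r_p=w_p$. One that causes a firing has $r_p\le2\varepsilon\varphi$, which is twice the deposits spent in that firing. Each deposit is spent at most once, so active clients contribute at most $3W$ to $R$.

If $N=\infty$, all other clients have $r_p=0$. In general, far inactive clients contribute at most $16\beta C^*$ by (2). A near inactive client has $r_p\le2\beta f(c_p^*)/N\le2\beta A^*/N$, and there are at most $N$ of them. $\square$

PROOF OF LEMMA 3.7. After line 6 we have $d(q_p,\mathcal F)\le r_p$. By (1), the service cost is at most $C^*+R$.

(i) A firing spends deposits of total value $\varphi$ and costs less than $2\varphi$. An opening in line 6 costs less than $2\varphi(v)\le2r_p$, because in that case $r_p=d(q_p,v)+\varphi(v)$. The total cost is therefore at most $C^*+3R+2W$. By Lemma 3.6, this is at most

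$$11W+6\beta A^*+(48\beta+1)C^*\le\big(22(H+1)+6\beta\big)A^*+225\beta C^*.$$

(ii) Let $f$ be the common cost, so that $r=\min\{d(q,\mathcal F),\varepsilon f\}$. We first check that line 6 never opens a facility. If $d(q,\mathcal F)>r$ on arrival, then $r=\varepsilon f$, so the client is active and causes a firing. By Lemma 3.4(b), the opened hub is within $s/4+(2K+1)s\le r$ of $q$.

Each firing costs at most $f$ and spends $\varepsilon f$. So the total cost is at most

$$C^*+R+W/\varepsilon\le C^*+\frac{1+3\varepsilon}{\varepsilon}\,W.$$

Now apply the uniform case of Lemma 3.6(i), and use $1+3\varepsilon\le4$. $\square$

### C.1 Proofs of Theorems 3.1 and 3.2(i)

PROOF OF THEOREM 3.1. First suppose that a horizon $N\ge n$ is known. Let $b=b_N$, $K=\lceil4\sqrt b\,\rceil$ and $\varepsilon=1$. Then $K^2\ge4(b+1)$. If $H\ge2b-1$, Lemma A.2 would give an $N$-admissible $4(b+1)$-tree of depth $b$, contradicting the definition of $b$. Hence $H\le2b-2$. Since $\beta=O(b)$, Lemma 3.7(i) bounds the cost by $O(b_N)\,\mathrm{OPT}(\mathcal S)$.

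For unknown $n$, let epoch $e$ consist of the times $t\ge1$ with $2^e\le b_t<2^{e+1}$. By Lemma A.3, the epochs are intervals that can be computed in advance. For each nonempty epoch, let $N_e$ be its last time, or $\infty$ if it is unbounded. Serve its clients with a fresh copy of the above algorithm with horizon $N_e$.

This copy sees at most $N_e$ clients, whose optimum is at most $\mathrm{OPT}(\mathcal S)$. Since $b_{N_e}<2^{e+1}$, it pays $O(2^e)\,\mathrm{OPT}(\mathcal S)$. Only epochs with $2^e\le b_n$ are reached, and summing over them proves the bound. There are at most $m^2(1+\log m)$ accounts per copy, so the running time is polynomial. $\square$

PROOF OF THEOREM 3.2(i). Take $K=4$, so that $\beta=208$. Take $N=\infty$ and $\varepsilon=\min\{1,65\beta/(1+\log m)\}$. By Lemma A.1, $H\le\log m$. In Lemma 3.7(ii), the coefficient of $A^*$ is then at most $1+\log m+195\beta$, and that of $C^*$ is $\max\{65\beta,1+\log m\}$. $\square$

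## D Robustness

PROOF OF COROLLARY 3.1.1. Fotakis [2008] gives a deterministic $O(\log n/\log\log n)$-competitive algorithm for online metric facility location. We combine it with Theorem 3.1 as in Mahdian et al. [2012]. Simulate both algorithms. For each client, follow the one whose cumulative cost, including this client, is smaller, and open the facility it uses if necessary.

The total paid while following one algorithm is at most its cumulative cost at the last time it was followed. This is at most the smaller of the two final costs. So the combined algorithm pays at most twice that minimum. $\square$

## E The Randomized Algorithm: HEIRLOOM

We use the following result. For a partition $\Pi$, let $\Pi(x)$ be the part containing $x$.

**Lemma E.1** (Mendel and Naor [2007], Lemma 3.1). *For every $\delta>0$ there is a random partition $\Pi$ of $\mathcal S$ into parts of diameter at most $\delta$, samplable in polynomial time, such that for all $x\in\mathcal S$ and $0<t\le\delta/8$,*

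$$\Pr[B(x,t)\subseteq\Pi(x)]\ge\left(\frac{|B(x,\delta/8)|}{|B(x,\delta)|}\right)^{16t/\delta}.$$

For each integer $i$, take such a partition $\Pi_i$ with $\delta=8^i$, using $\{\mathcal S\}$ when $8^i\ge\operatorname{diam}\mathcal S$. Below the minimum distance all parts are singletons, so only polynomially many scales need to be sampled.

The *cell* $D_i(x)=\bigcap_{j\ge i}\Pi_j(x)$ has diameter at most $8^i$. The cells form a laminar family. The *children* of a cell are the maximal cells strictly inside it.

Each cell $D$ with $|D|\ge2$ chooses one child as its *heir*, in such a way that each child $D'$ is chosen with probability at least

$$1-\tfrac12\log(|D|/|D'|).$$

This is possible. If $j\ge1$ children have a positive value, each has more than $|D|/4$ points, so $j\le3$. By concavity of the logarithm, their values sum to at most $j(1-\frac12\log j)\le1$.

Define $\mathrm{rep}(\{x\})=x$, and let $\mathrm{rep}(D)$ be the representative of the heir of $D$.

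Fix $\varepsilon\in(0,1/8]$. Call $i$ *padded* for a site $c$ if $B(c,\varepsilon8^i)\subseteq D_i(c)$. Let $I(c)$ be the number of indices that are not padded for $c$. Let $M(c)$ be the number of indices $i$ with $\mathrm{rep}(D_i(c))\ne\mathrm{rep}(D_{i-1}(c))$.

**Lemma E.2.** $\mathbb E[M(c)]\le\frac12\log m$ *and* $\mathbb E[I(c)]\le19\varepsilon\ln m$.

*Proof.* Given the partitions, $D_{i-1}(c)$ is either $D_i(c)$ or one of its children. So the representative changes at $i$ with probability at most $\frac12\log(|D_i(c)|/|D_{i-1}(c)|)$. These terms telescope to $\frac12\log m$.

Next, by Lemma E.1, the inequality $1-x^a\le a\ln(1/x)$ and a union bound,

$$\mathbb E[I(c)]\le\sum_i\sum_{j\ge i}16\varepsilon\,8^{i-j}\ln\frac{|B(c,8^j)|}{|B(c,8^{j-1})|}=\frac{128}{7}\,\varepsilon\ln m.\qquad\square$$

Let the *rounded cost* of a site $v$ be the largest number $(1+\varepsilon)^jf_{\min}\le f(v)$ with $j$ an integer.

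---

**Algorithm E.1** HEIRLOOM$(\varepsilon)$, on a client $p$ with proxy $q$

1. Let $v$ minimize $d(q,v)+f(v)$, and set $r=\min\{d(q,\mathcal F),\,d(q,v)+f(v)\}$. If $r=0$, go to line 5.
2. Let $s=8^i$ satisfy $8s\le r<64s$. Let $\psi$ be the least rounded cost in $B(q,s)$.
3. Toss a coin with heads probability $\min\{1,r/(\varepsilon\psi)\}$. On heads, open the site $z$ of rounded cost $\psi$ nearest to $\mathrm{rep}(D_i(q))$, breaking ties by a fixed order.
4. If $d(q,\mathcal F)>r$, open $v$.
5. Assign $p$ to an open facility nearest to $q$.

---

PROOF OF THEOREM 3.2(ii). By (1), it suffices to bound the cost of serving the proxies and add $C^*$. Proxies with $r=0$ cost nothing, and we ignore them.

*Charges.* The representative in line 3 is within $s$ of $q$, and so is some site of rounded cost $\psi$. Hence $d(q,z)\le3s<r$, and in particular $z$ was not open before. On heads, the step costs at most $(1+\varepsilon)\psi+3s$. On tails, it costs at most $r$, including any opening in line 4. Tails is possible only when $r=\varepsilon\psi\Pr[\text{heads}]$. So, conditioned on the preprocessing and the past, the expected cost of the step is at most the expectation of

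$$\chi_p=\mathbf 1[\text{heads}]\cdot\big((1+2\varepsilon)\psi+3s\big).$$

In this proof, call $p$ *near* if $d(q,c_p^*)\le\varepsilon s$, and *far* otherwise. This is determined before its coin is tossed.

*Far clients.* By (1), the conditional expectation of $\chi_p$ is at most

$$(1+2\varepsilon)r/\varepsilon+r\le2r/\varepsilon\le128s/\varepsilon\le256\,d(p,c_p^*)/\varepsilon^2.$$

*Near clients.* Fix $c\in\mathcal F^*$ and an outcome of all random choices. List, in order of arrival, the near clients with $c_p^*=c$ whose coins show heads. If $u$ precedes $t$ in the list, then

$$8s_t\le r_t\le d(q_t,z_u)\le\varepsilon s_t+\varepsilon s_u+3s_u.$$

So $s_t<s_u$, and since both are powers of $8$, $s_t\le s_u/8$. Consequently $B(q_t,s_t)\subseteq B(q_u,s_u)$. Both balls contain $c$. Hence the values $\psi$ are nondecreasing along the list and are all at most $f(c)$.

Every listed client has $8s\le r\le\varepsilon s+f(c)$, so $s\le f(c)/7$. As the values $s$ decrease geometrically, the terms $3s$ sum to at most $f(c)$.

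It remains to sum the values $\psi$. The indices $i$ strictly decrease along the list, so clients with unpadded indices contribute at most $I(c)f(c)$. Delete them. Every remaining client has $D_i(q)=D_i(c)$, so the site it opens is determined by the pair $(\psi,\mathrm{rep}(D_i(c)))$.

The remaining clients that are first with their value of $\psi$ contribute at most

$$f(c)\sum_{j\ge0}(1+\varepsilon)^{-j}=(1+1/\varepsilon)f(c).$$

Each other remaining client has the same $\psi$ as its predecessor but opens a different site. So $\mathrm{rep}(D_i(c))$ changes between their two indices. These ranges of indices are disjoint, so there are at most $M(c)$ such clients. Altogether, over the original list,

$$\sum\psi\le\big(M(c)+I(c)+1+1/\varepsilon\big)f(c).$$

*Total.* By Lemma E.2, the expected cost is at most

$$\Big[(1+2\varepsilon)\Big(\tfrac12\log m+19\varepsilon\ln m+1+\frac1\varepsilon\Big)+1\Big]A^*+\Big(1+\frac{256}{\varepsilon^2}\Big)C^*.$$

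Choose $1/\varepsilon=\max\{8,\lfloor\sqrt{\log m}/32\rfloor\}$. The first coefficient is $\frac12\log m+O(\sqrt{\log m})$, and the second is at most $\frac14\log m+O(1)$. $\square$

## F Lower Bounds: the Analysis

Let $T^{(0)}$ be a $K$-tree of depth $h\ge1$. A *walk* is a sequence $T^{(0)},\dots,T^{(h)}$ in which each tree is a half of the previous one. Let $x_i$ and $g_i$ be the anchor and the gap of $T^{(i)}$. For $i=1,\dots,h$, batch $i$ of the input consists of $n_i\ge1$ clients at $x_i$, where $n_i$ depends only on $g_{i-1}$. Opening only $x_h$ shows, by Lemma A.1, that

$$\mathrm{OPT}(\mathcal S)\le f(x_h)+\tfrac43\sum_{i=1}^hn_ig_i.\tag{3}$$

Let $U_i=\{x\in X:d(x,x_i)<g_{i-1}/2\}$. Call batch $i$ *covered* if $U_i$ contains an open facility when the batch ends. An uncovered batch has service cost at least $n_ig_{i-1}/2$. Let $Y$ be the number of covered batches, and let $J$ be the total number of facilities opened in $U_1$.

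**Lemma F.1.** *(i) For every algorithm, a uniformly random walk gives $\mathbb E[Y]\le2\,\mathbb E[J]$.*

*(ii) For every deterministic algorithm, some walk gives $Y\le J$.*

*Proof.* Given $T^{(i-1)}$, the two candidates for $U_i$ are disjoint, since their centers are at distance $g_{i-1}$. For $i\ge2$, their points are within $\frac32g_{i-1}<\frac12g_{i-2}$ of $x_{i-1}$. So both candidates lie in $U_{i-1}$.

Let $a_i$ be the number of open facilities in $U_i$ after batch $i$, with $a_0=0$. Let $o_i$ be the number opened in $U_i$ during batch $i$, counting any initial openings in batch 1. Then $\sum_io_i\le J$.

(i) The choice of $T^{(i)}$ between the two halves is independent of the past, so $\mathbb E[a_i]\le\mathbb E[a_{i-1}]/2+\mathbb E[o_i]$. Summing gives $\sum_i\mathbb E[a_i]\le2\,\mathbb E[J]$. Finally, $Y\le\sum_ia_i$.

(ii) Always choose a candidate containing the fewest open facilities. Then

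$$a_i\le\lfloor a_{i-1}/2\rfloor+o_i\le a_{i-1}-\mathbf 1[a_{i-1}\ge1]+o_i.$$

Summing gives $J\ge a_h+\sum_{i<h}\mathbf 1[a_i\ge1]\ge Y$. $\square$

PROOF OF THEOREM 4.1. Let $b=b_n(\mathcal S)$. Every ratio is at least $1$, so assume $b\ge12$. Take an $n$-admissible $4b$-tree of depth $h=b-1$ and class $\varphi$, and set $n_i=\lfloor\varphi/g_{i-1}\rfloor$.

The positive gaps along a walk are at least $2\varphi/n$ and decrease by factors greater than $4$. So $\sum_in_i\le\frac n2\cdot\frac43\le n$.

Since $g_{i-1}\le\varphi$, we have $n_i\ge\varphi/(2g_{i-1})$, and an uncovered batch costs at least $\varphi/4$. Every site of $U_1$ lies in $B(x_0,2g_0)$, so it costs at least $\varphi$. By Lemma F.1(i), the expected cost on a random walk is at least

$$\varphi\,\mathbb E[J]+\frac\varphi4\,\mathbb E[h-Y]\ge\frac{h\varphi}4.$$

By (3), every walk has $\mathrm{OPT}(\mathcal S)\le2\varphi+\frac43\cdot\frac{h\varphi}{4b}\le\frac73\varphi$. Hence some fixed walk gives ratio at least $3(b-1)/28\ge b/11$. $\square$

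PROOF OF THEOREM 4.2. Let $h=\lfloor\log m\rfloor$ and $K=4h^2$. The $2^h$ points

$$\sum_{i=1}^he_i(2K)^{-i},\qquad e_1,\dots,e_h\in\{0,1\},$$

are the leaves of a $K$-tree with leftmost points as anchors and $g_{i-1}=(2K)^{-i}$. Add arbitrary further sites to reach $m$.

Set $n_i=2/g_{i-1}$. An uncovered batch then costs at least $1$, so the algorithm pays at least $J+h-Y$. By Lemma F.1, a deterministic algorithm pays at least $h$ on some walk, and a randomized algorithm pays at least $h/2$ in expectation on some walk. This argument allows facilities anywhere on the line.

By (3), $\mathrm{OPT}(\mathcal S)\le1+4h/(3K)\le1+1/h$. Since $h/(1+1/h)\ge h-1\ge\log m-2$, both bounds follow. $\square$
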